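# When to Cap Reactions in Markets for Matching with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner restricts receivers to an interval of reactions in a matching market with signaling. Han, Sam, and Shin (2023) prove, in a parametrized model, that a restriction beats full delegation when two parameters are small enough. We remove both the smallness and the functional forms. Suppose that types are bounded, payoffs are smooth, quasilinear and supermodular, and receiver heterogeneity satisfies a square-root condition at the top. Then every surplus-maximizing interval excludes nobody and has a binding upper bound. In the parametrized model this holds for all parameter values. Outside its pure Spence case, the result extends to unbounded sender types $z$ if all exponential moments of $z^\kappa$ are finite, for an explicit $\kappa$. Counterexamples show that the square-root condition and the moment condition are sharp.

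## 1 Introduction

Since Holmström (1977, 1984), the theory of delegation has asked how much freedom a principal should leave to a better informed agent. Han, Sam, and Shin (2023), henceforth HSS, bring this question to a matching market. Workers (senders) signal through education, firms (receivers) react with wages, and a planner chooses the interval of permitted wages. The lower bound can drive low types out of the market. The upper bound makes high types pool, which changes their signaling costs and worsens the matching.

HSS work with match surplus $As^axz$, signaling cost $\beta s^2/z$, and receiver types $kz^q$. Their Theorem 2 says that an upper bound improves on full delegation if $a$ and $q$ lie below unspecified thresholds. The proof is by continuity from $a=q=0$, where signals are unproductive and sorting has no value. Their computations for four Beta distributions suggest much more: the optimal interval never excludes anyone, always pools the top, and leaves some discretion when $a>0$.

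This raises three questions. Can productive signals or valuable sorting ever make full delegation optimal? Should the planner ever exclude anyone? How do the answers depend on the type distribution?

Theorem 1 addresses the first two questions for general smooth supermodular payoffs and bounded atomless types. If receiver types do not spread out too quickly at the top, every optimal interval has full participation and a binding upper bound. The condition is
$$\liminf_{z\uparrow\bar z}\frac{n(\bar z)-n(z)}{\sqrt{\bar z-z}}=0,\tag{R}$$
where $n(z)$ is the receiver type with the same rank as sender $z$. It holds whenever $n$ is Lipschitz near $\bar z$. No density or hazard rate assumption is needed. Example 1 shows that "$=0$" cannot be replaced by "$<\infty$".

Theorem 2 applies this to the parametrized model with bounded types. The conclusion of HSS's Theorem 2 holds for **every** $a\in[0,1)$ and $q\ge0$. An optimal interval exists, and for $a>0$ it induces both a separating part and a pooling part. This proves the three patterns in their computations.

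Theorem 3 addresses the third question in the parametrized model with unbounded types. For $(a,q)\ne(0,0)$, let
$$\kappa=q+\frac{a(q+2)^2}{2(2-a)}.$$
If $\mathbb E e^{\lambda z^\kappa}<\infty$ for all $\lambda>0$, full delegation is not optimal. Finiteness for any one $\lambda$ is not enough.

Two ideas drive the results. First, any pooled action supported by excluding low types can be supported more cheaply by pooling fewer high types, or else is worse than no pooling at all. Second, we do not try to sign the gain from a given cap. We show that a weighted average of the gains from high caps is positive.

### 1.1 Related literature

The model, the reduction to two threshold types, and the parametrization are due to HSS. The equilibrium theory is in Han, Sam, and Shin (2024a), building on Spence (1973) and Cho and Sobel (1990). Han, Sam, and Shin (2024b) study the frontier of sender and receiver surplus generated by intervals, and its relation to minimum wages and risk aversion. Only the abstract of that paper was available to us, so our formal comparison is with HSS.

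Hoppe, Moldovanu, and Sela (2009) compare assortative matching under costly signals with random matching, using coefficients of variation and failure rates. Related conditions govern money burning (Hartline and Roughgarden (2008), Condorelli (2012), Chakravarty and Kaplan (2013)). We owe to this literature the idea that pooling pays where the inverse hazard rate, or the mean residual life, is falling. Our problem is nonlinear, since the signal is productive and the pooled action is set by two indifference conditions. The main task is to control the resulting errors without regularity of the distributions.

Krishna, Lychagin, Olszewski, Siegel, and Tergiman (2022) characterize Pareto improving pooling in large contests. Frankel and Kartik (2026) compare full separation with full pooling in isoelastic environments. Whitmeyer (2026) shows that a designer of certificates gains from pooling at the bottom, and notes that the effect of top pooling in his model depends on curvature. Our planner controls reactions rather than information.

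## 2 Preliminaries

There is a unit mass of senders with types $z\in Z=[\underline z,\bar z]$ and a unit mass of receivers with types $x$. The distributions are $G$ and $H$, and $n=H^{-1}\circ G$. A match with action $s\geq0$ and reaction $t\geq0$ gives the sender $t-c(s,z)$ and the receiver $v(x,s,z)-t$. Unmatched agents get zero. Except in Theorem 3, $Z$ is bounded.

**Assumption 1.** $G$ is atomless and strictly increasing on $Z$, and $n$ is continuous and nondecreasing.

**Assumption 2.** The function $v\ge0$ is continuous, and $c$ is continuous for $z>\underline z$ with $c(0,z)=0$. For $s>0$, $z>\underline z$ and $x\in n((\underline z,\bar z])$, both functions are $C^3$ in a neighborhood, and
$$v_z,\ v_{xz}>0,\qquad v_x,\ v_{xs},\ v_{sz}\ge0,\qquad v_{ss}\le0,\qquad c_s,\ c_{ss}>0,\qquad c_z,\ c_{sz}<0.$$
For all such $x,z,z'$, we have $v(x,s,z')-c(s,z)\to-\infty$ as $s\to\infty$.

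The planner announces $T=[t_\ell,t_h]$, senders choose actions, and matches form. In a *competitive signaling equilibrium* (CSE), both sides optimize given a reaction schedule with values in $T$, markets clear, and beliefs follow Bayes' rule on the path. In addition, no sender and receiver can both gain strictly from some action and some reaction in $T$. The null type $\underline z$, at which $c$ may be infinite, plays no role.

We write $p(r)=1-G(r)$, $\mathbb E_r$ for expectation conditional on $z\ge r$, and
$$F(x,s,r)=\mathbb E_r[v(x,s,z)].$$
Differentials are in the Stieltjes sense.

## 3 Implementation through Interval Delegation

A *separating schedule* on $[z_\ell,\bar z]$ is a continuous, strictly increasing action function $\sigma$ whose inverse is $C^1$ in the interior and which satisfies
$$v_z(n(z),\sigma(z),z)\,dz=\Lambda(z)\,d\sigma(z),\qquad \Lambda(z):=c_s(\sigma(z),z)-v_s(n(z),\sigma(z),z).\tag{1}$$
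This is the differential equation of HSS. It implies $\Lambda\ge0$. The joint payoff $S(z)=v(n(z),\sigma(z),z)-c(\sigma(z),z)$ satisfies
$$dS=v_x\,dn-c_z\,dz.\tag{2}$$

**Assumption 3.** There is a separating schedule on $Z$ with $\sigma(\underline z)=0$.

From now on $\sigma$, $\Lambda$ and $S$ refer to this schedule, which is the outcome of *full delegation*. Sender $z$ is paid $\tau(z)=\int_{\underline z}^z c_s(\sigma(y),y)\,d\sigma(y)$. Her payoff $U(z)$ and the payoff $V(z)$ of receiver $n(z)$ satisfy $dU=-c_z\,dz$ and $dV=v_x\,dn$. Both are nonnegative, because $c_{sz}<0$ and because $dv\ge d\tau$ along the schedule. Hence $S=U+V>0$ above $\underline z$.

A well-behaved equilibrium has thresholds $z_\ell\le z_h$.

- Senders below $z_\ell$ stay out.
- Senders in $[z_\ell,z_h)$ follow a separating schedule $\sigma_\ell$ with joint payoff $S_\ell$. If $z_\ell=\underline z$, then $\sigma_\ell=\sigma$. Otherwise $\sigma_\ell(z_\ell)>0$ and $S_\ell(z_\ell)=0$.
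- Senders above $z_h$ choose a common action and are matched at random with the receivers above $n(z_h)$.

For $\underline z<z_h<\bar z$, the common action is the largest root of
$$F(n(z_h),s,z_h)-c(s,z_h)=S_\ell(z_h).\tag{3}$$
The left side is strictly concave in $s$, exceeds the right side at $\sigma_\ell(z_h)$, and tends to $-\infty$. So there is exactly one root above $\sigma_\ell(z_h)$, and it is continuous in $z_h$. When $z_\ell=z_h=\underline z$, the common action is zero, as in HSS. The equilibrium is *strictly well-behaved* if $z_\ell<z_h<\bar z$.

With $s$ the common action, aggregate net surplus is
$$\Pi(z_\ell,z_h)=\int_{z_\ell}^{z_h}S_\ell\,dG+\int_{z_h}^{\bar z}\big[F(n(z),s,z_h)-c(s,z)\big]\,dG(z).$$
Under the assumptions of Han, Sam, and Shin (2024a), each interval has a unique "stronger monotone" CSE, and it has this form. Theorem 1 of HSS uses this to reduce the planner's problem to
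$$\max\ \Pi(z_\ell,z_h)\quad\text{subject to}\quad \underline z\le z_\ell<\bar z,\quad z_\ell\le z_h\le\bar z.\tag{P}$$
We take (P) as the definition of her problem, with $z_\ell$ ranging over the values for which $\sigma_\ell$ exists. Our proofs do not use the uniqueness theorem.

For thresholds $(\underline z,r)$, denote the common action by $s_h(r)$ and put
$$t_h(r)=U(r)+c(s_h(r),r)=F(n(r),s_h(r),r)-V(r).\tag{4}$$
The following lemma confirms that the construction of HSS remains an equilibrium under our assumptions.

**Lemma 1.** *Under Assumptions 1–3, for every $r\in(\underline z,\bar z)$ the allocation with thresholds $(\underline z,r)$ is a CSE allocation given $T=[0,t_h(r)]$.*

## 4 Optimal Delegation

We begin with the lower bound.

**Proposition 1.** *Under Assumptions 1–3, for every $(z_\ell,z_h)$ with $z_\ell>\underline z$ there is $r\in[z_h,\bar z]$ such that $\Pi(\underline z,r)>\Pi(z_\ell,z_h)$. For every $z$, the joint payoff of sender $z$ and receiver $n(z)$ is at least as high under $(\underline z,r)$.*

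Turning to the upper bound, the gains of senders and of receivers over full delegation are
$$\Delta_1(r)=\int_r^{\bar z}\big[t_h(r)-c(s_h(r),z)-U(z)\big]\,dG(z),$$
$$\Delta_2(r)=\int_r^{\bar z}\big[F(n(z),s_h(r),r)-t_h(r)-V(z)\big]\,dG(z).$$
Their sum is $\Pi(\underline z,r)-\Pi(\underline z,\bar z)$.

**Theorem 1.** *Let $Z$ be bounded, and suppose that Assumptions 1–3 and (R) hold.*

*(i) For every $\omega\in(0,1)$ there are thresholds $r<\bar z$ arbitrarily close to $\bar z$ with $\omega\Delta_1(r)+(1-\omega)\Delta_2(r)>0$. In particular, some interval $[0,t_h]$ induces a strictly well-behaved equilibrium that is more efficient than full delegation.*

*(ii) Every solution of (P) has $z_\ell=\underline z$ and $z_h<\bar z$.*

### 4.1 More efficient non-separating equilibria

The role of (R) is to guarantee that the top sender strictly overinvests.

**Lemma 2.** *Under the hypotheses of Theorem 1, $\Lambda(\bar z)>0$.*

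Thus $\sigma'=v_z/\Lambda$ is bounded near $\bar z$. There we define
$$K_1=-c_{sz}\,\sigma',\qquad K_2=v_{xz}+v_{xs}\,\sigma',$$
evaluated at $(n(r),\sigma(r),r)$. Both are bounded away from zero. We also define
$$e_1(r)=\mathbb E_r[z-r],\qquad e_2(r)=\mathbb E_r[n(z)-n(r)],\qquad M(r)=p(r)e_1(r)=\int_r^{\bar z}p(z)\,dz.$$
The functions $e_1,e_2$ are the mean residual lives of the two type distributions. For $r_0$ near $\bar z$, let
$$\varepsilon=\sup_{r\ge r_0}\,(e_1+e_2)(r),\qquad \delta=(\bar z-r_0)+(n(\bar z)-n(r_0)).$$

**Lemma 3.** *Under the hypotheses of Theorem 1, there is a measure $\nu$ with $|de_i|\le d\nu$ and $\nu([r_0,\bar z))\le2\delta$ such that, on $[r_0,\bar z)$,*
$$d\Delta_i=M\,\big[K_i\,de_i+O(\varepsilon)\,d\nu\big],\qquad i=1,2.\tag{5}$$
*The implied constants do not depend on $r_0$ near $\bar z$.*

**Proof of Theorem 1.** Fix $r_1$ close to $\bar z$. The function $e_1+e_2$ is positive and continuous, and it tends to zero at $\bar z$. Choose $r_0$ to maximize it on $[r_1,\bar z)$. Then
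$$\varepsilon=e_1(r_0)+e_2(r_0).$$

Each $K_i$ is a Lipschitz function of $(n(r),\sigma(r),r)$, so its variation on $[r_0,\bar z]$ is $O(\delta)$. Dividing (5) by $M$ and integrating by parts gives
$$-\int_{r_0}^{\bar z}\frac{d\Delta_i}{M}=K_i(r_0)e_i(r_0)+\int_{r_0}^{\bar z}e_i\,dK_i+O(\varepsilon\delta)=K_i(r_0)e_i(r_0)+O(\varepsilon\delta).$$
Let $\Delta=\omega\Delta_1+(1-\omega)\Delta_2$. For constants $C_1,C_2>0$ independent of $r_1$, we obtain
$$-\int_{r_0}^{\bar z}\frac{d\Delta}{M}\ge\varepsilon\,(C_1-C_2\delta).$$
This is positive once $r_1$ is close enough to $\bar z$.

Now $\Delta(r)\to0$ as $r\uparrow\bar z$, and $M$ is decreasing. By (5), $|\Delta(r)|\le CM(r)\,\nu([r,\bar z))$, so $\Delta/M\to0$. A second integration by parts yields
$$0<-\int_{r_0}^{\bar z}\frac{d\Delta}{M}=\frac{\Delta(r_0)}{M(r_0)}+\int_{r_0}^{\bar z}\Delta\;d\Big(\frac1M\Big).$$
Since $1/M$ is increasing, $\Delta$ is positive somewhere on $[r_0,\bar z)$. Taking $\omega=1/2$ and using Lemma 1 completes part (i). Part (ii) follows from part (i) and Proposition 1. ∎

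When the upper tail is regular, every high cap works, and both sides of the market gain.

**Corollary 1.** *Suppose in addition that $n$ is $C^1$ near $\bar z$ with $n'(\bar z)>0$, and that $p(r)\sim C(\bar z-r)^\gamma$ for some $C,\gamma>0$. Then, as $r\uparrow\bar z$,*
$$\Delta_1(r)\sim\frac{K_1(\bar z)\,p(r)(\bar z-r)^2}{(\gamma+1)^2(\gamma+2)},\qquad \Delta_2(r)\sim\frac{K_2(\bar z)\,n'(\bar z)\,p(r)(\bar z-r)^2}{(\gamma+1)^2(\gamma+2)}.$$

### 4.2 Parametrized optimal delegation problem

Let $\underline z=0$, $v=As^axz$, $c=\beta s^2/z$ and $n(z)=kz^q$, where $A,\beta,k>0$, $0\le a<1$ and $q\ge0$. Let $G$ satisfy Assumption 1. Define
$$b=\frac{a(q+2)}{2-a},\qquad\theta=1+q+b,\qquad\rho=\frac{1+b}{\theta+1},\qquad\kappa=q+b+\frac{bq}2.$$
This $\kappa$ is the exponent given in the Introduction. Equation (1) is solved by $\sigma(z)=(\rho Ak/\beta)^{1/(2-a)}z^{(\theta+1)/2}$.

Write actions as $s=\sigma(y)$ and measure surplus in units of $Ak\sigma(1)^a$. Then
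$$v(n(z),\sigma(y),z')=z^qy^bz',\qquad c(\sigma(y),z)=\rho y^{\theta+1}/z,\qquad S(z)=(1-\rho)z^\theta.$$
With $m=\mathbb E_r z$, the pooled action at threshold $r$ corresponds to the root $y>r$ of
$$r^qy^bm-\rho y^{\theta+1}/r=(1-\rho)r^\theta,\tag{6}$$
and
$$\Pi(0,r)=(1-\rho)\,\mathbb E[z^\theta;\,z<r]+y^bm\,\mathbb E[z^q;\,z\ge r]-\rho y^{\theta+1}\,\mathbb E[z^{-1};\,z\ge r].\tag{7}$$

**Theorem 2.** *Let $\bar z<\infty$. For every $a\in[0,1)$ and $q\ge0$, some strictly well-behaved equilibrium is more efficient than full delegation. Problem (P) has a solution, and every solution has $z_\ell=0$ and $z_h<\bar z$. If $a>0$, every solution also has $z_h>0$.*

For $Z=[0,\infty)$ we define (P) by the same formulas, with $z_h=\infty$ denoting full delegation. Surplus is finite when $\mathbb Ez^\theta<\infty$. In that case the proofs of Lemma 1 and Proposition 1 apply without change.

**Theorem 3.** *Let $Z=[0,\infty)$ and $(a,q)\ne(0,0)$.*

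*(i) If $\mathbb Ee^{\lambda z^\kappa}<\infty$ for every $\lambda>0$, then $\Pi(0,r)>\Pi(0,\infty)$ for arbitrarily large $r$, and all conclusions of Theorem 2 hold.*

*(ii) For every $\lambda>0$ there is a distribution $G$ with positive density and $\mathbb Ee^{\lambda z^\kappa}<\infty$ for which full delegation is the unique solution of (P).*

By part (ii), no neighborhood of $a=q=0$ makes a cap desirable for all unbounded distributions.

## 5 Examples

**Example 1 (condition (R) is sharp).** Let $v=x(s+z)$ and $c=s^2/2+(1-z)s$. Index the pairs by $\xi$, uniform on $[0,1]$, and set
$$z(\xi)=\frac{2\xi-\xi^2}{20},\qquad x(\xi)=\frac{1+\xi-z(\xi)}{1+z'(\xi)}.$$
Then $\sigma(z(\xi))=\xi$ solves (1), and Assumptions 1–3 hold. Since $0\le z'\le1/10$ and $z''<0$, we have $x\le2$ and $x'\ge(1-z')/(1+z')\ge9/11$. Since $\bar z-z=(1-\xi)^2/20$, the ratio in (R) has a finite positive limit.

Put $\zeta=x+z-1$. An assortative pair with action $s$ produces net surplus $xz+\zeta^2/2-(s-\zeta)^2/2$. Consider pooling the pairs with $\xi\in[1-d,1]$.

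- Under separation, $s-\zeta=xz'\le(1-\xi)/5$. The mean of $(s-\zeta)^2$ over these pairs is at most $d^2/75$.
- Under any common action, that mean is at least $\operatorname{Var}(\zeta)\ge(9/11)^2d^2/12>d^2/75$. Random matching lowers surplus further, because $x$ and $z$ are comonotone.

So every cap is harmful when $z_\ell=\underline z$. By Proposition 1, full delegation is the unique optimum.

**Example 2 (the designs of HSS).** Theorem 2 covers all of their designs. Corollary 1 covers all Beta distributions when $q>0$, so every sufficiently high binding cap raises both sender surplus and receiver surplus.

Equations (6) and (7) do not involve $k$ and are homogeneous of degree $\theta$. The optimal pooling percentiles therefore depend neither on $k$ nor on the scale of sender types, as HSS observe in their Designs 1 and 2. At their baseline $a=1/2$, $q=1$, the critical exponent is $\kappa=5/2$. Even a Gaussian bound on the tail of $G$ does not guarantee that some cap is useful there.

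## 6 Conclusion

With bounded types, Assumptions 1–3 and (R), a surplus-maximizing planner excludes nobody and pools the top. This holds however productive the signal is and however valuable sorting is. In the parametrized model those two forces instead determine, through $\kappa$, how thin an unbounded tail must be to guarantee the same conclusion.

We have not located the optimal upper threshold or shown that it is unique. Proposition 1 concerns total surplus, so it leaves room for a binding lower bound when the planner favors one side.

# Appendix

## A Proof of Lemma 1

Under full separation, consider sender $z$ and receiver $n(z)$ choosing the contract of type $y$. By (1), the differentials of their payoffs in $y$ are
$$[c_s(\sigma(y),y)-c_s(\sigma(y),z)]\,d\sigma(y)\quad\text{and}\quad\Big[v_s(x,\sigma(y),y)\,d\sigma(y)+v_z(x,\sigma(y),y)\,dy\Big]_{x=n(y)}^{x=n(z)}.$$
Both are nonnegative for $y<z$ and nonpositive for $y>z$.

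By (4), sender $r$ and receiver $n(r)$ are indifferent between the contract of type $r$ and the pooled contract. Since $s_h>\sigma(r)$, the advantage of the pooled contract is nondecreasing in type on both sides. Hence each agent chooses the assigned contract and gets a nonnegative payoff. Also $t_h>\tau(r)$, so all reactions lie in $T$.

An action above $s_h$ cannot benefit a sender, whatever the belief, because reactions are capped. After $s\in[\sigma(r),s_h)$, let receivers believe that the type is $r$. Compare this action with $\sigma(r)$ for lower types and with $s_h$ for higher types. By single crossing, a sender gains only if $t>U(r)+c(s,r)$, and a receiver gains only if $t<v(n(r),s,r)-V(r)$. These inequalities are incompatible, because $\Lambda(r)\ge0$ and concavity give $v(n(r),s,r)-c(s,r)\le S(r)$. ∎

## B Proof of Proposition 1

We first show that $S_\ell\le S$ on $[z_\ell,\bar z]$. The inequality is strict at $z_\ell$. The concave function $s\mapsto v(n(z),s,z)-c(s,z)$ has nonpositive slope at both $\sigma(z)$ and $\sigma_\ell(z)$. So wherever $S_\ell>S$, we have $\sigma_\ell<\sigma$. There (2), $v_{xs}\ge0$ and $c_{sz}<0$ give $dS_\ell\le dS$. Hence $S_\ell-S$ cannot become positive.

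Thus the pairs below $z_h$ weakly prefer the schedule $\sigma$ in joint payoff, and those in $(\underline z,z_\ell)$ gain strictly. If $z_h=\bar z$, take $r=\bar z$.

Otherwise, let $s^*$ be the pooled action under $(z_\ell,z_h)$. Since $S_\ell(z_h)\le S(z_h)$, equation (3) gives $s^*\ge s_h(z_h)$. Let $r$ be the first point of $[z_h,\bar z)$ with $s_h(r)=s^*$, and let $r=\bar z$ if there is none.

For $z\in[z_h,r)$, continuity gives $s^*>s_h(z)$. Since $F$ increases in its last argument,
$$F(n(z),s^*,z_h)-c(s^*,z)\le F(n(z),s^*,z)-c(s^*,z)<S(z).$$
For $z\ge r$, when $r<\bar z$, the action is $s^*$ in both equilibria, and $F(n(z),s^*,z_h)\le F(n(z),s^*,r)$. Integrating over $z$ finishes the proof. ∎

## C Proof of Lemma 2

Suppose $\Lambda(\bar z)=0$, and let $\delta(z)=\bar z-z+n(\bar z)-n(z)$. Since $c_{ss}-v_{ss}>0$, the mean value theorem gives, near $\bar z$,
$$0\le\Lambda(z)\le-C^{-1}\big(\sigma(\bar z)-\sigma(z)\big)+C\delta(z).$$
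So both $\Lambda(z)$ and $\sigma(\bar z)-\sigma(z)$ are $O(\delta(z))$. Because $\delta$ is decreasing, (1) yields
$$\bar z-z=\int_z^{\bar z}\frac{\Lambda}{v_z}\,d\sigma=O\big((\bar z-z)^2+(n(\bar z)-n(z))^2\big).$$
Dividing by $\bar z-z$ contradicts (R). ∎

## D Proof of Lemma 3

The differentials below may be read as almost-everywhere derivatives with respect to $r+n(r)+G(r)$. In this variable $r$, $n$, $G$, $\sigma$ and $F$ are locally Lipschitz near $\bar z$. So is $s_h$, because the left side of (3) has nonzero slope at its root.

**Step 1: moments.** Let $dL=dG/p$ and $d\nu=(e_1+e_2)\,dL+dr+dn$. Differentiating $pe_1=\int_r^{\bar z}p\,dz$ and $pe_2=\int_r^{\bar z}p\,dn$ gives
$$de_1=e_1\,dL-dr,\qquad de_2=e_2\,dL-dn.\tag{A1}$$
Hence $|de_i|\le d\nu$. Integrating (A1) gives $\int_{r_0}^{\bar z}(e_1+e_2)\,dL\le\delta$, so $\nu([r_0,\bar z))\le2\delta$.

By Fubini's theorem, $p(r)\,\mathbb E_r(n(z)-n(r))^2=2\int_r^{\bar z}p\,e_2\,dn$, and likewise for $z$. Therefore, for $r\ge r_0$,
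$$\mathbb E_r(z-r)^2\le2\varepsilon e_1,\qquad\mathbb E_r(n(z)-n(r))^2\le2\varepsilon e_2.\tag{A2}$$

**Step 2: the pooled action.** Abbreviate $x=n(r)$, $s=s_h(r)$ and $\sigma=\sigma(r)$. Derivatives without arguments are evaluated at $(x,\sigma,r)$. Since $v(n(\bar z),s,\bar z)-c(s,\bar z)\ge S(r)>0$, the action $s$ is bounded. All arguments thus lie in a compact set on which $v$ and $c$ are $C^3$.

Let $W(x',s,r)=F(x',s,r)-v(x',s,r)$. The differential of $F$ in its last argument is $W\,dL$. Equation (3) reads
$$W(x,s,r)=[v(x,\sigma,r)-c(\sigma,r)]-[v(x,s,r)-c(s,r)].$$
The left side is $O(e_1)$. By concavity, the right side is at least $\Lambda(r)(s-\sigma)$. Lemma 2 gives $s-\sigma=O(e_1)$. Expanding both sides and using (A2),
$$W(x,s,r)=(v_z+O(\varepsilon))\,e_1,\qquad s-\sigma=(\sigma'+O(\varepsilon))\,e_1.$$
Taylor's theorem and (A2) now give
$$\begin{aligned}
c_s(s,r)-F_s(x,s,r)&=\Lambda+O(\varepsilon),\\
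c_z(\sigma,r)-c_z(s,r)&=(K_1+O(\varepsilon))\,e_1,\\
F_x(x,s,r)-v_x(x,\sigma,r)&=(K_2+O(\varepsilon))\,e_1,\\
\mathbb E_r[c_s(s,r)-c_s(s,z)]&=(-c_{sz}+O(\varepsilon))\,e_1,\\
\mathbb E_r[F_s(n(z),s,r)-F_s(x,s,r)]&=(v_{xs}+O(\varepsilon))\,e_2,\\
\mathbb E_r[W(n(z),s,r)-W(x,s,r)]&=(v_{xz}+O(\varepsilon))\,e_1e_2.
\end{aligned}\tag{A3}$$
For the last line, write the difference inside the expectation as the mean, over an independent $z'\geq r$, of the integral of $v_{xz}(\cdot,s,\cdot)$ over $[x,n(z)]\times[r,z']$.

Differentiating (3) and using (2),
$$[c_s(s,r)-F_s(x,s,r)]\,ds=W(x,s,r)\,dL+[F_x(x,s,r)-v_x(x,\sigma,r)]\,dn+[c_z(\sigma,r)-c_z(s,r)]\,dr.$$
Therefore
$$ds=e_1\big[(\sigma'+O(\varepsilon))\,dL+O(1)(dr+dn)\big].\tag{A4}$$

**Step 3: the gains.** The integrands defining $\Delta_1$ and $\Delta_2$ vanish at $z=r$. Use the first expression in (4) for $\Delta_1$ and the second for $\Delta_2$. This gives the exact formulas
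$$\frac{d\Delta_1}{p}=\mathbb E_r[c_s(s,r)-c_s(s,z)]\,ds-[c_z(\sigma,r)-c_z(s,r)]\,dr,$$
$$\begin{aligned}\frac{d\Delta_2}{p}={}&\mathbb E_r[F_s(n(z),s,r)-F_s(x,s,r)]\,ds+\mathbb E_r[W(n(z),s,r)-W(x,s,r)]\,dL\\&-[F_x(x,s,r)-v_x(x,\sigma,r)]\,dn.\end{aligned}$$
Substitute (A3) and (A4), divide by $e_1$, and use $e_i\le\varepsilon$:
$$\frac{d\Delta_1}M=K_1(e_1\,dL-dr)+O(\varepsilon)\,d\nu,\qquad\frac{d\Delta_2}M=K_2(e_2\,dL-dn)+O(\varepsilon)\,d\nu.$$
By (A1), this is (5). ∎

## E Proof of Corollary 1

Let $d=\bar z-r$. Then $e_1\sim d/(\gamma+1)$ and $e_2\sim n'(\bar z)\,d/(\gamma+1)$. Apply Lemma 3 with $r_0=r$, so that $\varepsilon$ and $\delta$ are $O(d)$. Replacing $K_i$ by $K_i(\bar z)$ costs $O(Md^2)=O(pd^3)$. Integrating (5) by parts gives
$$\Delta_i(r)=K_i(\bar z)\Big[M(r)e_i(r)-\int_r^{\bar z}p\,e_i\,dz\Big]+O(p(r)d^3).$$
For $i=1$, the two terms in brackets are asymptotic to $pd^2/(\gamma+1)^2$ and $pd^2/((\gamma+1)(\gamma+2))$. For $i=2$, both are multiplied by $n'(\bar z)$. ∎

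## F Proof of Theorem 2

Assumptions 1–3 hold, and $n$ is Lipschitz near $\bar z$. So Theorem 1 applies.

For existence, we show that $\Pi(0,\cdot)$ is continuous on $[0,\bar z]$. We also allow $\bar z=\infty$ with $\mathbb Ez^\theta<\infty$. Continuity in the interior is clear. From (6),
$$\rho y^{\theta+1}\le r^{q+1}y^bm,\qquad\text{that is,}\qquad y^{q+2}\le r^{q+1}m/\rho.\tag{A5}$$

As $r\downarrow0$, we have $y\to0$. The last term of (7) is at most $r^qy^bm\,\mathbb E[r/z;\,z\ge r]$ in absolute value, which tends to zero by dominated convergence. So $\Pi(0,r)$ tends to $0$ if $a>0$ and to $\mathbb Ez\,\mathbb Ez^q$ if $a=0$. In each case the limit is $\Pi(0,0)$.

For $r\uparrow\bar z$, note that (A5) gives $y\le Cm$ and shows that the pool's cost is at most its output. By Hölder's inequality, its output is at most $C\,\mathbb E[z^\theta;\,z\ge r]$, which tends to zero.

Thus $\Pi(0,\cdot)$ attains its maximum, and by Proposition 1 a maximizer solves (P). If $a>0$, then $\Pi(0,0)=0<\Pi(0,\bar z)$, so $z_h>0$. ∎

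## G Proof of Theorem 3

Since $(a,q)\ne(0,0)$, we have $\theta>1$ and $\kappa>0$.

### G.1 A formula for the gain

Put $u=\log r$, $w=m/r-1$ and $Y=y/r$. Equation (6) becomes
$$1+w=\rho Y^{q+2}+(1-\rho)Y^{-b}.$$
The right side is convex in $Y$, with value and slope $1$ at $Y=1$. Its second derivative there is $(1+b)(1+q)$. Hence $\varphi(w):=(Y^{\theta+1}-1)/(\theta+1)$ is a smooth increasing bijection of $[0,\infty)$, and
$$\varphi(w)=w-\tfrac{bq}2w^2+O(w^3).\tag{A6}$$

Define
$$\alpha(d)=\frac{e^{qd}-e^{-d}}{q+1},\qquad\chi(d)=\int_0^de^{\theta(d-\xi)}\alpha(\xi)\,d\xi.$$
Direct calculation gives
$$\chi'=\theta\chi+\alpha,\qquad\alpha'=1+(q-1)\alpha+q\int_0^d\alpha,\qquad\frac{e^{\theta d}-e^{qd}}{1+b}=\alpha+(\theta+1)\chi.$$
The pair with sender type $z=re^d$, $d\geq0$, gains
$$r^\theta\big[\rho Y^{\theta+1}(e^{qd}-e^{-d})-(1-\rho)(e^{\theta d}-e^{qd})\big]=(1+b)(1+q)\,r^\theta\,[\varphi(w)\alpha(d)-\chi(d)].$$

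Let $D=(\log z-u)_+$, and consider the following functions of $u$:
$$f=\mathbb E\chi(D),\qquad g=\mathbb E\alpha(D),\qquad I=\mathbb E(e^D-1),\qquad J=\mathbb E\int_0^D\alpha.$$
In this appendix $p$ is also viewed as a function of $u$. Then $w=I/p$ and
$$\Pi(0,r)-\Pi(0,\infty)=-(1+b)(1+q)\,r^\theta N,\qquad N:=f-\varphi(w)\,g,\tag{A7}$$
$$f'=-\theta f-g,\qquad g'=-p-(q-1)g-qJ.\tag{A8}$$

### G.2 Proof of part (i)

Suppose that $N\ge0$ for all $u\ge u_0$. With $h=f/g$, this means $w\le\varphi^{-1}(h)$. By (A8),
$$h'\ge-1-(2+b)h+\frac hw\cdot\frac Ig.\tag{A9}$$

Let $j=f^{-1}\,\mathbb E\int_0^D\chi$. Since $\chi\ge\theta\int_0^d\chi$, we have $0<j\le1/\theta$. Also $j'=-1+j(\theta+1/h)$, so
$$0<j\le h\,(1+j').\tag{A10}$$

The function $e^d-1-\alpha(d)-(2-q)\chi(d)$ is $O(d^3)$ at zero and $O(e^{\theta d})$ at infinity. It is therefore bounded in absolute value by $C\int_0^d\chi$. Consequently
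$$I/g=1+(2-q)h+O(hj).$$
When $h\le1$, (A6) gives $h/w\ge h/\varphi^{-1}(h)=1-\frac{bq}2h+O(h^2)$. Inserting both estimates in (A9), we find
$$h'/h\ge-\kappa-C(h+j)\qquad\text{whenever }h\le1.\tag{A11}$$

Take $0<\eta\le\min\{1,h(u_0)\}$ and let $\hat h(u)=\eta e^{-\kappa(u-u_0)}$. We claim that $h>\hat h/2$ on $[u_0,\infty)$ if $\eta$ is small. Otherwise there is an interval $[u_1,u_2]$ on which $h\le\hat h$ and over which $h/\hat h$ falls from $1$ to $1/2$. By (A11), (A10) and an integration by parts,
$$\log2\le C\int_{u_1}^{u_2}(h+j)\,du\le C\int_{u_1}^{u_2}\hat h\,(2+j')\,du\le C\eta\Big(\frac2\kappa+\frac2\theta\Big).$$
This is false for small $\eta$, which proves the claim.

It follows that $-(\log f)'=\theta+1/h\le Ce^{\kappa u}$. Thus $f\ge\exp(-C'r^\kappa)$ for large $r$. On the other hand, for $r\ge1$ and every $\lambda>0$,
$$f\le C\,\mathbb E[z^\theta;\,z\ge r]\le Ce^{-\lambda r^\kappa}\,\mathbb E\big[z^\theta e^{\lambda z^\kappa}\big],$$
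and the last expectation is finite. Taking $\lambda>C'$ gives a contradiction.

So $N<0$ for arbitrarily large $u$. The other conclusions follow from (A7), Lemma 1, Proposition 1 and Appendix F. ∎

### G.3 Proof of part (ii)

**Step 1: constructing $G$ from $w$.** Let $w$ be a positive, nonincreasing, piecewise $C^1$ function on $[0,\infty)$, with $w'>-1$ and $\bar w:=w(0)<1/(\theta-1)$. Put
$$I(u)=\frac{\bar w}2\exp\Big(-\int_0^u(1+1/w)\Big),\qquad p=I/w.$$
Then $p(0)=1/2$ and $-(\log p)'=1+(1+w')/w>1$. Define $G(z)=z/2$ on $[0,1]$ and $G(z)=1-p(\log z)$ for $z\ge1$. This distribution has a positive density.

Let $R(\xi)=I(u+\xi)/I(u)$. Then $R(\xi)\le e^{-(1+1/\bar w)\xi}$, and $1+1/\bar w>\theta$. Suppose that $\psi(0)=0$ and that $\psi',\psi''$ are $O(e^{\theta\xi})$. Since $p=-I-I'$, integration by parts gives, for $u\geq0$,
$$\mathbb E\psi(D)=I(u)\Big[\psi'(0)+\int_0^\infty(\psi''-\psi')(\xi)\,R(\xi)\,d\xi\Big].\tag{A12}$$
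Taking $\psi=e^\xi-1$ shows that $I$ and $w$ have the meanings given in G.1. Taking $\psi=e^{\theta\xi}-1$ shows that $\mathbb Ez^\theta<\infty$.

**Step 2: small $w$.** Suppose that $w$ is small and $0\le-w'\le\kappa w$ on $[u,\infty)$. Then $1/w(u)\le1/w(u+\xi)\le e^{\kappa\xi}/w(u)$. Writing $w=w(u)$, we get
$$e^{-\xi/w}\Big(1-\xi-\frac{e^{\kappa\xi}-1-\kappa\xi}{\kappa w}\Big)\le R(\xi)\le e^{-\xi/w}.$$
So $\int_0^\infty R=w+O(w^2)$. Since $\alpha''-\alpha'=q-2+O(\xi e^{q\xi})$, formula (A12) gives
$$g/I=1+(q-2)w+O(w^2),\qquad J/I=O(w).$$
The constants depend only on $(a,q)$. By (A8) and (A6),
$$N'+\theta N=\varphi p+q\varphi J-g\big[1+\varphi'(w)w'+(2+b)\varphi\big]=-I\,\big[w'+\kappa w+O(w^2)\big].$$

Choose $C_0$ larger than the last implied constant. Then choose $w_0>0$ small enough for these estimates, with $w_0<\min\{\kappa/C_0,\,1/\kappa,\,1/(\theta-1)\}$. Suppose that
$$w\le w_0\quad\text{and}\quad0\le-w'\le\kappa w-C_0w^2\quad\text{on }[u,\infty).\tag{A13}$$
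Then $e^{\theta u}N$ is strictly decreasing there. It tends to zero, because $e^{\theta u}(f+g)\le C\,\mathbb E[z^\theta;\,z\ge r]$. Hence (A13) implies $N(u)>0$.

**Step 3: constant $w$.** If $w\in(0,1/(\theta-1))$ is constant, the tail is Pareto and $f'=-(1+1/w)f$. By (A8), $f/g=w/(1-(\theta-1)w)$.

For $\varphi>0$, the relations in G.1 and Bernoulli's inequality give
$$\frac{dw}{d\varphi}=Y^{-b}\big[\rho(q+2)-(1-\rho)bY^{-\theta-1}\big]\ge Y^{-b}\ge\frac1{1+b\varphi}>\frac1{(1+(\theta-1)\varphi)^2}.$$
Integrating, $w>\varphi/(1+(\theta-1)\varphi)$. This is equivalent to $\varphi<f/g$, so $N>0$.

**Step 4: thresholds $r\ge1$.** Fix $\bar w\in(w_0,1/(\theta-1))$ and a small $\eta>0$. Start from $w(0)=\bar w$ and let $w'=-\eta$ until $w=w_0/2$. Afterwards let $w'=-\kappa w+C_0w^2$.

For small $\eta$, (A13) holds at every $u$ with $w(u)\le w_0$. If $w(u)\in[w_0,\bar w]$, then $w(u+\xi)=w(u)-\eta\xi$ for $\xi\le w_0/(2\eta)$. By (A12) and dominated convergence, $N/I$ converges to its value in Step 3 as $\eta\to0$, uniformly in $w(u)\in[w_0,\bar w]$. That value is positive and continuous on this compact interval. Hence, for small $\eta$, we have $\Pi(0,r)<\Pi(0,\infty)$ for all $r\ge1$.

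**Step 5: thresholds $r\le1$.** Here $m\le1+\bar w\le\theta/(\theta-1)$, so $y$ is bounded by (A5). Formula (A12) at $u=0$, with $R\le e^{-\theta\xi}$ and $q<\theta$, bounds $\mathbb Ez^q$. By (7), $\Pi(0,r)$ is at most a constant depending only on $(a,q)$.

In contrast, (A12) gives
$$\liminf_{\eta\to0}\mathbb Ez^\theta\ge\frac{\theta\bar w}2\Big[1+\frac{\theta-1}{1+1/\bar w-\theta}\Big],$$
which diverges as $\bar w\uparrow1/(\theta-1)$. Recall that $\Pi(0,\infty)=(1-\rho)\mathbb Ez^\theta$. Choose $\bar w$ close to $1/(\theta-1)$, and then $\eta$ small. Then $\Pi(0,r)<\Pi(0,\infty)$ for every finite $r\geq0$. By Proposition 1, full delegation is the unique solution of (P).

**Step 6: the tail.** For large $u$, we have $1/w=C_0/\kappa+C_3e^{\kappa u}$ with $C_3>0$. So $1-G(r)\le Cr^\kappa\exp(-C_3r^\kappa/\kappa)$, and $\mathbb Ee^{\lambda_0z^\kappa}<\infty$ for some $\lambda_0>0$.

Multiplying sender types and thresholds by a constant $l>0$ multiplies (7) by $l^\theta$, which preserves all the comparisons. Taking $l^\kappa\le\lambda_0/\lambda$ gives the required distribution. ∎
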